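# Fisher-Glass Audits in Small Environments: Sharp Thresholds and Exact Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuisance variation can erase task information in some environments and leave it intact in others. The Fisher-glass certificate summarizes this effect across a population, but its existing audit needs at least as many observations in every environment as there are nuisance coordinates. Here we determine when many small environments can replace a few large ones. Given $m$ Gaussian score vectors of dimension $d$ from each of $N$ environments, we ask whether the population is well conditioned or has a fixed fraction of environments with no efficient information. The required $N$ has four regimes. Below an explicit threshold $m_*\asymp\log d$, it is $\exp(d^{1-m/m_*+o(1)})$. Above the threshold, while $m=o(d)$, it is $(d/m)^{(1+o(1))m_*}$. For $m$ proportional to $d$, it is $d^{\chi(m/d)}$ up to logarithmic factors, where $\chi$ is an explicit ratio of elliptic integrals. It becomes bounded when $d-m$ falls to $d/(\log d)^{1+o(1)}$, so nonsingularity can be certified from a singular sample covariance. For arbitrary bounded scores, the same $m_*$ is an identification threshold, below which no number of environments suffices.

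## 1 Introduction

The Fisher-glass framework of Mansouri and Arai [1] describes how much task information survives nuisance adjustment across a population of environments. Mansouri [2] brings it to classification and gives a lower confidence bound for its tail certificate. That bound checks the conditioning of each group's nuisance block from the group's own sample. The main experiments in [2] use four groups, for which the certificate reduces to a minimum.

A tail summary matters most when environments are numerous, as with cameras, clinics or users. Each environment then supplies few observations, often fewer than the number of nuisance coordinates. Every sample information matrix is singular, whether or not its environment has lost the task information. Averaging these matrices does not help, because the lost direction can vary between environments. We ask whether an audit is still possible, and how many environments it needs.

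The closest earlier results concern one environment, where a linear number of observations is necessary unless conditioning is assumed [3, 4]. They leave open both the location of this boundary and the value of additional environments. We determine the trade-off from one observation per environment up to the dimension.

We make three contributions:

- **A sharp phase diagram.** For Gaussian scores, we prove matching upper and lower bounds in stretched-exponential, quasi-polynomial and polynomial regimes, and locate the onset of a bounded regime. Polynomially many environments suffice exactly when $m=\Omega(d)$.
- **Results beyond Gaussian scores.** The quasi-polynomial law holds under a fourth-moment condition. For bounded scores, we find the identification threshold and the sharp cost above it.
- **Recovery of the certificate.** In the two middle regimes, an arbitrarily small increase in the exponent suffices to recover the value of the certificate. Validity of the resulting lower bound does not assume conditioning.

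## 2 Small Environments and Information Collapse

### 2.1 Information After Nuisance Adjustment

In environment $e$, let $x=(z,b)\in\mathbb R\times\mathbb R^{d-1}$ collect centered task and nuisance scores. Their information matrix is $J_e=\mathbb E_e[xx^\top]$. Throughout, scores are normalized so that $J_e\preceq I$. The efficient information and the certificate of [1, 2] are

$$
F_e=\min_{v:\,v_1=1}v^\top J_ev,\qquad
I^{\rm FG}_\alpha=\Big[\operatorname{CVaR}_\alpha\big((F_e+\varepsilon)^{-1}\big)\Big]^{-1}.
$$

Here $\varepsilon>0$ and $0<\alpha<1$ are fixed, and $\operatorname{CVaR}_\alpha(Z)=\min_\tau\{\tau+\mathbb E(Z-\tau)_+/(1-\alpha)\}$. When the nuisance block is invertible, $F_e$ is its Schur complement.

### 2.2 The Audit Problem

The auditor draws $N$ independent environments from an unknown population and receives $m$ conditionally independent score vectors from each. Fix $a\in(0,1)$. A population is

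- **regular** if $J_e\succeq aI$ almost surely;
- **collapsed** if $\Pr(F_e=0)\ge1-\alpha$.

A regular population has certificate at least $a+\varepsilon$. A collapsed one has the smallest possible certificate, $\varepsilon$. Any informative lower confidence bound must therefore separate the two cases.

Let $N^*(d,m)$ be the least $N$ for which some test errs with probability at most $1/10$ on every regular and every collapsed population. It is nonincreasing in $m$. Scores are Gaussian within each environment unless stated otherwise.

Limits are taken as $d\to\infty$. Constants may depend on $a$, $\alpha$ and other fixed parameters. The notation $(\log d)^{O(1)}$ denotes a factor between $(\log d)^{-C}$ and $(\log d)^C$.

## 3 The Cost of Detecting Collapse

### 3.1 Four Regimes for Gaussian Scores

Put $c=1-a$ and define

$$
\rho=\log\frac{1+\sqrt a}{1-\sqrt a},\qquad m_*=\frac{\log d}{\rho},\qquad
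\chi(\gamma)=2\,\frac{\displaystyle\int_1^{1/\sqrt\gamma}\frac{dt}{\sqrt{t(t-c)(1-c\gamma t)}}}{\displaystyle\int_c^{1}\frac{dt}{\sqrt{t(t-c)(1-c\gamma t)}}}.
\tag{1}
$$

**Theorem 1 (Environments needed for an audit).** *Fix $\eta\in(0,1)$ and let $1\le m<d$.*

*(i) If $m\le2m_*$, then*
$$\log N^*=\big(1+d^{\,1-m/m_*}\big)(\log d)^{O(1)}.$$

*(ii) If $m\ge(1+\eta)m_*$ and $m=o(d)$, then*
$$\log N^*=(1+o(1))\,m_*\log(d/m).$$

*(iii) If $m\ge\eta d$, then*
$$N^*=d^{\,\chi(m/d)}(\log d)^{O(1)}.$$

*(iv) If $d-m\le d/(\log d)^{1+\eta}$, then $N^*=O(1)$. In this range, a single environment's sample distinguishes $J_e\succeq aI$ from singular $J_e$ with error tending to zero. If $d-m\ge d/(\log d)^{1-\eta}$, then $N^*\to\infty$.*

For condition number nine, $a=1/9$ and $m_*=\log_2d$. With $\frac12\log_2d$ observations each, an audit needs $\exp(d^{1/2+o(1)})$ environments. With $d/2$ observations each, it still needs about $d^{2.3}$.

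Appendix A proves the upper bounds and Appendix B the lower bounds. The lower bounds also hold when exact collapse is replaced by a Fisher glass with any prescribed tail exponent (Appendix B.4).

### 3.2 A Worked Concealment Mechanism

Give $J_e$ eigenvalues $\lambda_1,\dots,\lambda_d$ and an independent, uniformly random eigenbasis. The $m\times d$ data matrix $X$ is then invariant under right rotations. It can be generated from its Gram matrix by a fixed Markov kernel, and

$$
XX^\top\overset{d}{=}\sum_{j=1}^d\lambda_j\xi_j\xi_j^\top,\qquad \xi_j\overset{\rm iid}\sim N(0,I_m).
\tag{2}
$$

If some eigenvalue vanishes, its eigenvector almost surely has a nonzero first coordinate, so $F_e=0$.

Choose distinct positive nodes $y_0,\dots,y_m$. Let $\ell_i$ be the Lagrange weights for which $P(0)=\sum_i\ell_iP(y_i)$ whenever $\deg P\le m$. Write $\mu_{\mathbf n}$ for the law of (2) when the nonzero eigenvalues are the $y_i$, with multiplicities $2n_i$.

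**Proposition 1 (Removing two eigenvalues).** *If every $n_i\ge1$, then*

$$
\mu_{\mathbf n}=\sum_{i=0}^m\ell_i\,\mu_{\mathbf n-\mathbf e_i}.
\tag{3}
$$

*Proof.* The Laplace transform of $\mu_{\mathbf n}$ at $\Theta\succeq0$ is $\prod_iP(y_i)^{-n_i}$, where $P(y)=\det(I_m+2y\Theta)$. This polynomial has degree at most $m$, so $\sum_i\ell_iP(y_i)=P(0)=1$. The two sides of (3) therefore have the same transform. ∎

Thus the data from a nonsingular spectrum are an exact signed mixture of data from singular spectra. For the best nodes in $[a,1]$, the total weight is $\cosh(m\rho)$. Randomizing the multiplicities over a much longer range removes almost all the negative mass. Multiplicities cannot exceed $d$, so this works until $e^{m\rho}$ approaches $d$. That is the threshold $m_*$.

### 3.3 Other Score Distributions

We consider two further classes. The first satisfies, for a fixed $\kappa\ge1$ and every real symmetric $M$,

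$$
\operatorname{Var}_e(x^\top Mx)\le2\kappa\,\|J_e^{1/2}MJ_e^{1/2}\|_F^2.
\tag{4}
$$

Gaussian scores satisfy (4) with $\kappa=1$. By Letwin's variance bound for quadratic forms [5], all centered log-concave scores satisfy it with a universal $\kappa$. The second class has bounded scores, the type of assumption made for the finite-sample audit in [2].

**Theorem 2 (Beyond Gaussian scores).** *Fix $\eta\in(0,1)$.*

*(a) For the class (4), Theorem 1(ii) holds unchanged. If $\eta d\le m<d$, then $N^*$ lies between $d^{\chi(m/d)}$ and $d^{\chi(m/(\kappa d))}$, up to factors $(\log d)^{O(1)}$.*

*(b) Consider all score laws with $\|x\|^2\le d$. If $m\le(1-\eta)m_*$ and $d$ is large, a regular and a collapsed population generate identical data laws, so $N^*=\infty$. If $m\ge(1+\eta)m_*$ and $m=o(d\log d)$, then*

$$
\log N^*=(1+o(1))\,m_*\log\frac{d\log d}{m}.
$$

### 3.4 Recovering the Certificate

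**Theorem 3 (Certificate recovery).** *Fix $\eta\in(0,1)$. For Gaussian scores, suppose $(1+\eta)m_*\le m\le(1-\eta)d$ and $N\ge(N^*)^{1+\eta}$. There is a statistic $\widehat I$ such that, for every $\zeta>0$,*

$$
\sup_{\text{all populations}}\Pr\big(\widehat I>I^{\rm FG}_\alpha+\zeta\big)\to0,\qquad
\sup_{\text{regular populations}}\Pr\big(|\widehat I-I^{\rm FG}_\alpha|>\zeta\big)\to0.
$$

In this range, excluding collapse accounts for the entire leading cost of certification. Appendix C proves Theorems 2 and 3.

## 4 Computing the Audit

### 4.1 Detectors

For $0\le u<a$, a **level-$u$ detector with variance $V$** is a statistic $S$ of one environment's observations. Conditional on the environment, its variance is at most $V$ and its mean $s$ satisfies

$$
s\ge0\ \text{always},\qquad s\ge1\ \text{if }\lambda_{\min}(J)\le u,\qquad s\le1/\log d\ \text{if }J\succeq aI.
$$

Such a detector gives

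$$
N^*\le C(1+V).
\tag{5}
$$

To see this, declare collapse when the average of $S$ exceeds $(1-\alpha)/4$. Given the sampled environments, this average has variance at most $V/N$. Under regularity, its conditional mean is at most $1/\log d$. Under collapse, its conditional mean is at least the sampled fraction of singular environments. Chebyshev's inequality, applied to the average and to this fraction, gives (5).

### 4.2 Cycle Statistics and Norm Statistics

For $1\le k\le m$, let $U_k$ be the average of

$$
\operatorname{tr}\big[(I-x_{i_1}x_{i_1}^\top)\cdots(I-x_{i_k}x_{i_k}^\top)\big]
$$

over ordered tuples of distinct indices, and put $U_0=d$. For a real polynomial $f(t)=\sum_{k\le K}f_kt^k$, the statistic $U_f=\sum_kf_kU_k$ has mean $\operatorname{tr}f(I-J)$. Define

$$
v_j=\frac{(d+2j)^j}{m(m-1)\cdots(m-j+1)}.
$$

**Proposition 2 (Variance bound).** *Let $x_i\sim N(0,J)$ with $J\preceq I$, and let $K\le m<d$. If a trigonometric polynomial $\psi$ has Fourier coefficients $\widehat\psi(k)=kf_k$ for all $k\ge1$, then*

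$$
\operatorname{Var}U_f\le\|\psi\|_1^2\sum_{j=1}^K\frac{2v_j}{j},
\tag{6}
$$

*where the circle has total measure one. Moreover,*

$$
\sqrt{\operatorname{Var}U_f}\le\sum_{k=1}^K|f_k|\sqrt{2k^3v_k}.
\tag{7}
$$

These bounds contain no extra power of $d$, which is what makes the exponent in Theorem 1(iii) exact. Below $m_*$, an environment has too few observations to form a long enough cycle. There we estimate a high Taylor coefficient of a determinant, using only the squared norms $\|x_i\|^2$.

**Algorithm 1: Small-environment audit**

1. **Specify:** the conditioning level $a$ and the tail level $\alpha$.
2. **Choose the detector:** use Appendix A.2, A.3, A.4 or A.5 in regime (i), (ii), (iii) or (iv), respectively.
3. **Evaluate:** compute it in each environment and average.
4. **Report:** reject collapse if the average is at most $(1-\alpha)/4$.

## 5 Related Work

**Information audits and residual variance.** The certificate comes from [1], and its groupwise confidence bound from [2]. Kong and Valiant [3] estimate residual variance from $o(d)$ observations under conditioning or norm assumptions, and show that order $d$ observations are needed without them. Müller, Luo and Barber [4] rule out nontrivial distribution-free lower bounds on the best linear risk when $d\gg m$, even at Gaussian designs. Theorem 1 quantifies how far additional environments relax these restrictions.

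**Spikes and spectra.** Onatski, Moreira and Hallin [6] and Perry, Wein, Bandeira and Moitra [7] study a spike against a white background. Appendix B.2 uses the standard second-moment calculation for that model. Our background spectrum is unknown and varies between environments. Cycle estimators of spectral moments were used by Kong and Valiant [8], and our variance proof uses the familiar polygon-gluing expansion of matrix moments. Mei, Wang and Yao [9] test the dimension of the linear span of many covariance matrices, which is a different property from their singularity.

**Many small samples.** Tian, Kong and Valiant [10] estimate a population of Bernoulli parameters from a few observations of each. Kong et al. [11] ask when small tasks can replace large ones in mixed linear regression. Our target is a population of matrices in which one eigenvalue out of $d$ can decide the answer.

**Approximation and duality.** Chebyshev polynomials and moment-matching priors are established tools for support estimation. The bounded-score lower bound is a direct adaptation of that method as developed by Wu and Yang [12]. Combining duality with complex interpolation follows work on population recovery [13, 14]. The extremal functions in Appendix A.4 are rescaled Chebyshev–Blaschke products [15], and we derive the properties we need.

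## 6 Limitations

**Precision.** Parts (i) and (iii) of Theorem 1 leave powers of $\log d$ undetermined. Part (iv) locates its transition within a factor $(\log d)^{o(1)}$. The conditioning level is fixed, and the results are asymptotic. We report no experiments.

**Scope.** Observations are independent within environments, and the normalization $J_e\preceq I$ is assumed. Power is guaranteed only when the full information matrix is well conditioned. The exact polynomial exponent remains open for the class (4) with $\kappa>1$, and for bounded scores.

## 7 Conclusion

Many small environments can certify information that none of them reveals individually, but the cost is high. Polynomially many environments save only a constant factor in observations per environment. Quasi-polynomially many bring the requirement down to about $m_*$. Further reduction has a stretched-exponential cost for Gaussian scores and is impossible for general bounded scores.

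## Appendix A Proofs of the Upper Bounds

Let $T_K$ be the Chebyshev polynomial, and put $C_K(\lambda)=T_K\big((1+a-2\lambda)/(1-a)\big)$. It is bounded by one in modulus on $[a,1]$ and decreases on $[0,a]$. For $0\le u<a$, write $C_K(u)=\cosh(K\rho_u)$. Then $\rho_u$ is continuous in $u$, and $\rho_0=\rho$. The polynomial

$$
q_{K,u}=\frac{1+C_K}{1+\cosh(K\rho_u)}
\tag{A.1}
$$

is nonnegative on $[0,1]$, at least one on $[0,u]$, and at most $2/(1+\cosh K\rho_u)$ on $[a,1]$.

### A.1 The Variance Bound

*Proof of Proposition 2.* Work in an eigenbasis of $J$ and put $B=I-J$. Write

$$
I-x_ix_i^\top=B-J^{1/2}W_iJ^{1/2},\qquad W_i=g_ig_i^\top-I,\qquad g_i\sim N(0,I_d).
$$

The entries of each $W_i$ are centered, with $\mathbb E W_{pq}W_{rs}=\delta_{pr}\delta_{qs}+\delta_{ps}\delta_{qr}$. For $|\zeta|<1$, the diagonal matrix $A(\zeta)=J(I-\zeta B)^{-1}$ has norm at most one. It extends analytically past the unit circle, since its entries on $\ker J$ vanish identically.

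Let $Y_j(\zeta)$ be the average of $\operatorname{tr}[W_{i_1}A(\zeta)\cdots W_{i_j}A(\zeta)]$ over ordered tuples of distinct indices. We first show that

$$
\mathbb E|Y_j(\zeta)|^2\le2j\,v_j\qquad(|\zeta|\le1).
\tag{A.2}
$$

Only tuples with the same index set are correlated. After expansion in entries, every expectation of $W$-entries is nonnegative, so replacing $A(\zeta)$ by $I$ gives an upper bound. Hence

$$
m(m-1)\cdots(m-j+1)\,\mathbb E|Y_j|^2\le\sum_{\pi\in S_j}\mathbb E\big[\operatorname{tr}(W_1\cdots W_j)\operatorname{tr}(W_{\pi(1)}\cdots W_{\pi(j)})\big].
$$

Represent the two traces by $j$-gons whose corners carry the matrix indices. By the covariance formula, the right side is a sum over all ways of gluing the sides of the first polygon bijectively to those of the second, each in either orientation. Every class of identified corners contributes a factor $d$.

For $j=1$, the sum is $2d$. For $j\ge2$, glue the sides of the first polygon in cyclic order. Call a corner class closed once all its incident sides are glued. An open class has exactly two free side-ends.

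- The first side has $2j$ choices and closes no class.
- Side $i$, for $1<i<j$, has at most $2j$ choices. The class of its final corner stays open, because side $i+1$ is unglued. The class of its initial corner closes only if its two free ends are joined. At most one choice does this, so the total weight is at most $d+2j$.
- The last side has two choices, and two open classes remain. At most one choice closes them separately, so the total weight is at most $d^2+d$.

The product is at most $2j(d+2j)^j$, which proves (A.2).

Now expand $U_k$ according to the set of $j$ positions occupied by $W$-factors. Such a set, with one element marked, corresponds to a starting position and $j$ nonnegative cyclic gaps summing to $k-j$. Since $A(\zeta)=\sum_{n\ge0}JB^n\zeta^n$, we obtain

$$
U_k-\mathbb EU_k=\sum_{j=1}^k(-1)^j\,\frac kj\,[\zeta^{k-j}]\,Y_j(\zeta),
$$

where $[\zeta^n]$ extracts a Taylor coefficient. Consequently,

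$$
U_f-\mathbb EU_f=\sum_{j=1}^K\frac{(-1)^j}{j}\int_0^{2\pi}\psi(e^{-i\varphi})\,e^{ij\varphi}\,Y_j(e^{i\varphi})\,\frac{d\varphi}{2\pi}.
\tag{A.3}
$$

Terms with different $j$ are orthogonal. Minkowski's inequality and (A.2) give (6). For $f=t^k$, take $\psi(\zeta)=k\zeta^k$. Since $v_j$ increases with $j$, this gives $\operatorname{Var}U_k\le2k^3v_k$, and (7) follows. ∎

### A.2 The Stretched-Exponential Regime

Let $m\le2m_*$ and $q=q_{m,0}$. On $[a,1]$,

$$
q\le\delta:=\frac2{1+\cosh m\rho}\le\min\{c,4e^{-m\rho}\}.
$$

For an integer $L\ge1$, define

$$
Q_L(J)=[\tau^L]\det\big(I-\tau q(J)\big)^{-1/2}.
$$

Each factor $(1-\tau q(\lambda_j))^{-1/2}$ has nonnegative coefficients. Thus $Q_L\ge0$. Since $q(0)=1$, a singular $J$ has $Q_L(J)\ge4^{-L}\binom{2L}{L}\ge1/(2L)$. If $J\succeq aI$, evaluation at $\tau=c^{-1/2}$ gives

$$
Q_L(J)\le c^{L/2}\big(1-\delta/\sqrt c\,\big)^{-d/2}\le c^{L/2}e^{Cd\delta}.
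$$

Take $L=\lceil C'(d\delta+\log d)\rceil$ with $C'$ large. Then any unbiased estimator of $2LQ_L$ is a level-zero detector.

To construct one, note that $|q(\lambda)|\le(Cmd)^m$ for complex $|\lambda|\le md$. Put $\tau_1=\frac12(Cmd)^{-m}\le1/d$. For $|\tau|=\tau_1$, the polynomial $1-\tau q$ has no root in that disc. It therefore factors as

$$
1-\tau q(\lambda)=(1-\tau)\prod_{i=1}^m\big(1+\theta_i(\tau)\lambda\big),\qquad|\theta_i(\tau)|\le\frac1{md}.
$$

Order the factors measurably in $\tau$, and set

$$
Z(\tau)=(1-\tau)^{-d/2}\exp\Big(-\frac12\sum_{i=1}^m\theta_i(\tau)\|x_i\|^2\Big).
$$

Gaussian integration gives $\mathbb EZ(\tau)=\det(I-\tau q(J))^{-1/2}$. The branches agree because, for each eigenvalue, both square roots are close to one. Also,

$$
\mathbb E|Z(\tau)|^2\le(1-1/d)^{-d}\big(1-2/(md)\big)^{-md/2}=O(1).
$$

By Cauchy's formula, the average of $\operatorname{Re}(\tau^{-L}Z(\tau))$ over $|\tau|=\tau_1$ is unbiased for $Q_L(J)$. Its second moment is $O(\tau_1^{-2L})$. Now (5) gives

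$$
\log N^*\le CmL\log d\le C''\big(de^{-m\rho}+\log d\big)\log^2d.
$$

Since $de^{-m\rho}=d^{1-m/m_*}$, this is the upper bound in (i).

### A.3 The Quasi-Polynomial Regime

Let $K$ be the least integer with $1+\cosh(K\rho_u)\ge2d\log d$. Then $K=(1+o(1))\log d/\rho_u$. Put $f(t)=q_{K,u}(1-t)$. If $K\le m$, the statistic $U_f$ is a level-$u$ detector.

The coefficients of $f$ are at most $C^K$ in modulus. Moreover, $v_k\le(3ed/m)^k$, because $m(m-1)\cdots(m-k+1)\ge(m/e)^k$. By (7), we may take

$$
\log V\le K\log(d/m)+O(\log d).
\tag{A.4}
$$

With $u=0$, this and (5) prove the upper bound in (ii).

### A.4 The Polynomial Regime

Put $\gamma=m/d\in[\eta,1)$ and $R=\gamma^{-1/2}$. On the disc $|t|<1/(c\gamma)$, slit along $[0,c]$, define

$$
G(t)=\frac\pi\Omega\int_c^t\frac{d\tau}{\sqrt{\tau(\tau-c)(1-c\gamma\tau)}},\qquad
\Omega=\int_0^c\frac{d\tau}{\sqrt{\tau(c-\tau)(1-c\gamma\tau)}}.
$$

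The integrand is single-valued and is chosen positive to the right of $c$. We need two properties.

First, $G$ has period $2\pi i$ around the slit, and takes opposite imaginary values on its two sides. For an integer $K$, the function $\cosh(KG)$ is therefore single-valued and continuous across the slit. By Morera's theorem, it is analytic on the whole disc. It lies in $[-1,1]$ on $[0,c]$ and increases on $[c,1]$.

Second, on the circle $\tau=Re^{i\varphi}$, the radicand equals $\tau^2|1-c/\tau|^2$. The differential is then purely imaginary. Hence the harmonic function $\operatorname{Re}G$ satisfies

$$
\operatorname{Re}G=0\ \text{ on }[0,c],\qquad \operatorname{Re}G=G(R)\ \text{ on }|t|=R.
\tag{A.5}
$$

Write $\chi_u=2\big(G(R)-G(1-u)\big)/G(1-u)$, so that $\chi_0=\chi(\gamma)$. For fixed $u$, the number $G(1-u)$ is bounded above and away from zero, uniformly in $\gamma$. The number $\chi_u$ is uniformly bounded for $\gamma\ge\eta$.

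Let $K$ be the least integer with $1+\cosh(KG(1-u))\ge4d\log d$, and put

$$
f(t)=\frac{1+\cosh(KG(t))}{1+\cosh(KG(1-u))}=\sum_{k\ge0}f_kt^k.
$$

By (A.5) and Cauchy's estimate,

$$
|f_k|R^k\le4e^{K(G(R)-G(1-u))}\le4(Cd\log d)^{\chi_u/2}.
\tag{A.6}
$$

On $|t|=c^{-1/2}$, the function $\operatorname{Re}G$ is bounded uniformly in $\gamma$. Since $K=O(\log d)$, we also have $|f_k|\le d^{O(1)}c^{k/2}$. Truncating at degree $C\log d$ therefore changes $f$ by at most $d^{-3}$ on $[0,1]$. Add $d^{-3}$ to the truncation. The cycle statistic of the resulting polynomial is a level-$u$ detector.

For $k\le C\log d$, we have $v_k\le2R^{2k}$ when $d$ is large. Equations (7) and (A.6) give

$$
V\le d^{\chi_u}(\log d)^{C}.
\tag{A.7}
$$

With $u=0$, this proves the upper bound in (iii).

### A.5 The Bounded Regime

Suppose $d-m\le d/(\log d)^{1+\eta}$. Put $K=\lceil2a^{-1}\log d\rceil$ and $K'=\lfloor(\log d)^{1+\eta}\rfloor$. With $\phi(s)=\min\{1,(2-|s|)_+\}$, define

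$$
f(t)=\sum_{k\ge1}\big(\phi(k/K')-\phi(k/K)\big)\frac{t^k}k.
$$

The coefficients are nonnegative and vanish for $k\le K$. Thus $f\le1/(ad^2)$ on $[0,c]$, whereas $f(1)\ge\eta\log\log d-O(1)$.

The two-sided sequence $\phi(k/K)$ gives the de la Vallée Poussin kernel. This is twice one Fejér kernel minus another, so its $L^1$ norm is at most three. We may therefore take $\|\psi\|_1\le6$ in (6). For $j\le2K'$,

$$
v_j\le\Big(\frac{d+4K'}{m-2K'}\Big)^{2K'}=O(1).
$$

It follows that $\operatorname{Var}U_f=O(\log\log d)$. Hence $U_f/f(1)$ is a level-zero detector with variance $O(1/\log\log d)$. Thresholding it at $1/2$ classifies one environment with error tending to zero, and (5) gives $N^*=O(1)$.

## Appendix B Proofs of the Lower Bounds

All populations in this appendix have uniformly random eigenbases. It therefore suffices to compare the Gram matrices (2). A successful test requires total variation distance at least $4/5$ between the laws of all $N$ environments.

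We use the $K+1$ extremal points $y_i\in[a,1]$ of $C_K$. Their Lagrange weights at zero have the same alternating signs as $C_K(y_i)=\pm1$. Thus

$$
\sum_i\ell_i=1,\qquad\sum_i|\ell_i|=C_K(0)=\cosh(K\rho).
\tag{B.1}
$$

### B.1 Random Multiplicities

Let $m\le2m_*$ and take $K=m$ in (B.1). Put

$$
\Lambda=\cosh(m\rho),\qquad h=\lfloor d/2\rfloor,\qquad T=\lfloor d/(8m)\rfloor.
$$

If $d$ is odd, append the eigenvalue one to every spectrum below. This convolves both sides of (3) with the same law.

For $n=(n_1,\dots,n_m)$, let $\mu^h_n$ be the law in Proposition 1 with $n_0=h-\sum_{i\ge1}n_i$. The laws $\mu_n^h$ come from regular spectra. The laws $\mu_n^{h-1}$ come from spectra with two zero eigenvalues.

Define a probability distribution on $\mathbb Z^m$ by

$$
\widetilde p(n)\propto\exp\Big(-\frac1{2\Lambda}\sum_{i=1}^m|n_i-T-1|\Big).
$$

Let $p$ be its unnormalized restriction to $\{1,\dots,2T+1\}^m$. The omitted mass $\beta$ is at most $2me^{-T/(2\Lambda)}$. For large $d$, every point of this box has $n_0\ge1$. Proposition 1 gives

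$$
\sum_np(n)\mu^h_n=\sum_n(\mathcal Tp)(n)\,\mu_n^{h-1},\qquad
(\mathcal Tp)(n)=\ell_0p(n)+\sum_{i=1}^m\ell_i\,p(n+\mathbf e_i).
\tag{B.2}
$$

By (B.1),

$$
\mathcal T\widetilde p\ge\widetilde p\,\big(1-\Lambda(e^{1/(2\Lambda)}-1)\big)\ge0.
$$

The operator $\mathcal T$ has norm at most $\Lambda$ on $\ell^1$. The negative part of $\mathcal Tp$ therefore has mass $\beta'\le\Lambda\beta$.

Normalize $p$ to obtain a regular population, with Gram law $P$. Normalize $(\mathcal Tp)_+$ to obtain a population in which every environment has $F_e=0$, with Gram law $Q$. Equation (B.2) implies $(1-\beta)P\le(1-\beta+\beta')Q$. Hence $\operatorname{TV}(P,Q)\le2\Lambda\beta$; this is trivial if $\beta>1/2$. Subadditivity of total variation over environments gives

$$
\log N^*\ge\frac{T}{2\Lambda}-\log(5m\Lambda)\ge\frac{de^{-m\rho}}{32m}-O(\log d).
\tag{B.3}
$$

### B.2 Replacing One Eigenvalue at a Time

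Put

$$
r=\lfloor d/\log^3d\rfloor,\qquad w=\frac{\log d}r,\qquad d'=d-r+1,\qquad
b_k=\frac{(m/2)_k}{(d'/2)_k},
$$

where $(s)_k=s(s+1)\cdots(s+k-1)$. Assume $m\le d-d/\log d$. The identity

$$
(d'+2k-2)b_k-(d'+2k)b_{k+1}=(d'-m-2)b_k
$$

telescopes. Together with a bound on each factor of $b_k$, it gives

$$
b_k\le\Big(\frac{m+2k}{d'}\Big)^k,\qquad\sum_{j\ge k}b_j\le\frac{d'+2k}{d'-m-2}\,b_k.
\tag{B.4}
$$

**Proposition B.1 (Reduction to one spike).** *Let $\sigma$ be a signed measure on $[0,c]$ with total mass one and total variation norm $\|\sigma\|\le1/(2w)$. Put $\Delta_k=1-\int t^k\,d\sigma$. For large $d$,*

$$
N^*\ge\Big(4\log^2d\,\sum_{k\ge1}\Delta_k^2b_k\Big)^{-1}.
$$

*Proof.* Define two probability measures on $[0,1]$:

$$
\nu_0=w\sigma_++(1-w\|\sigma_+\|)\delta_0,\qquad
\nu_1=w\delta_1+w\sigma_-+(1-w\|\sigma_+\|)\delta_0.
$$

Population $i$ has $d-r$ eigenvalues equal to one. Its remaining eigenvalues are $1-t_1,\dots,1-t_r$, with the $t_j$ drawn independently from $\nu_i$. Population zero is regular. In population one, $F_e=0$ with probability at least $1-(1-w)^r\ge1-1/d$, so it is collapsed for large $d$.

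First consider $m$ observations in dimension $d'$ with covariance $I-t\,\omega\omega^\top$, where $\omega$ is uniform on the sphere. Let $L_t$ be their likelihood ratio against standard Gaussian observations, averaged over $\omega$. For $t,t'<1$, Gaussian integration gives

$$
\langle L_t,L_{t'}\rangle=\mathbb E\big(1-tt'\langle\omega,\omega'\rangle^2\big)^{-m/2}
=\sum_{k\ge0}\frac{(1/2)_k}{k!}\,b_k\,(tt')^k.
$$

Here $\omega'$ is an independent copy of $\omega$, and we used $\mathbb E\langle\omega,\omega'\rangle^{2k}=(1/2)_k/(d'/2)_k$. Since $\sum_kb_k<\infty$, the functions $L_t$ converge in $L^2$ as $t\uparrow1$. The corresponding laws converge weakly to the law at $t=1$, so the formula extends to this endpoint.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Because $\nu_0(\{0\})\ge1/2$, the mixture $\int L_t\,d\nu_0$ is at least $1/2$. The two single-spike mixtures therefore satisfy

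$$
H^2\le2\Big\|\int L_t\,d(\nu_1-\nu_0)\Big\|_2^2\le2w^2\sum_{k\ge1}\Delta_k^2b_k.
\tag{B.5}
$$

Now change the laws of $t_1,\dots,t_r$ one at a time. In (2), the changed term together with the $d-r$ unit terms is the Gram matrix of the single-spike model. The remaining terms are independent of it and unchanged. By data processing, (B.5) bounds each step. The triangle inequality gives

$$
H^2\le2\log^2d\,\sum_{k\ge1}\Delta_k^2b_k
$$

for one environment. For $N$ environments, the total variation distance is at most $\sqrt{NH^2}$. Requiring it to reach $4/5$ proves the claim. ∎

### B.3 Choosing the Signed Measure

**Regime (ii).** Suppose $m_*\le m\le d/2$. Let $K$ be the largest integer with $\cosh(K\rho)\le1/(2w)$. Then $K=m_*-O(\log\log d)$ and $K\le m$. Use (B.1) to define $\sigma=\sum_i\ell_i\delta_{1-y_i}$.

We have $\Delta_k=0$ for $k\le K$, and $|\Delta_k|\le d$ for all $k$. By (B.4),

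$$
\sum_k\Delta_k^2b_k\le Cd^2(4m/d)^K.
$$

Proposition B.1 gives

$$
\log N^*\ge(1-o(1))\,m_*\log(d/m)-O(\log d).
\tag{B.6}
$$

This completes (ii).

**Regime (i).** Monotonicity in $m$ and (B.6) show that $\log N^*$ is at least a constant multiple of $\log^2d$ for every $m\le2m_*$. Averaging this bound with (B.3) absorbs the term $O(\log d)$ and completes (i).

**Regime (iii).** Equation (1) gives $\chi(\gamma)\asymp1-\gamma$ as $\gamma\uparrow1$. If $\gamma>1-1/\log d$, then $d^{\chi(\gamma)}=O(1)$ and there is nothing to prove. Assume $\eta\le\gamma\le1-1/\log d$.

Use $G$ and $R$ from Appendix A.4. Put $\vartheta=G(1)/G(R)$, so that $\chi/2=(1-\vartheta)/\vartheta$. For any polynomial $f$, the function $\log|f|$ is subharmonic. The maximum principle and (A.5) give

$$
|f(1)|\le\Big(\max_{[0,c]}|f|\Big)^{1-\vartheta}\Big(\max_{|t|=R}|f|\Big)^{\vartheta}.
$$

Set $A=1/(2w)-1$. The weighted arithmetic–geometric mean inequality yields

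$$
|f(1)|\le A\max_{[0,c]}|f|+A^{-\chi/2}\sum_k|f_k|R^k.
$$

Embed the real polynomials in $C[0,c]\oplus\ell^1$ by $f\mapsto(f,(f_kR^k)_k)$. The Hahn–Banach theorem extends evaluation at one with the same bound. Its first component is a signed measure $\sigma$ satisfying

$$
\|\sigma\|\le A,\qquad\Big|1-\int t^k\,d\sigma\Big|\le A^{-\chi/2}R^k\quad(k\ge0).
$$

Add a multiple of $\delta_0$ to make the total mass one. This increases the norm by at most one and leaves the higher moments unchanged. Proposition B.1 now applies.

Let $k_0=\lceil\log^3d\rceil$. For $k\le k_0$, equation (B.4) and the choice of $r$ give $b_k\le C\gamma^k=CR^{-2k}$. For larger $k$, use $|\Delta_k|\le d$ and the tail bound in (B.4). Then

$$
\sum_{k\ge1}\Delta_k^2b_k\le Ck_0A^{-\chi}+Cd^3e^{-\log^2d}.
$$

Since $A\asymp d/\log^4d$ and $\chi$ is bounded, the right side is at most $d^{-\chi}(\log d)^C$. This completes (iii).

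**Regime (iv).** At $d-m=\lceil d/(\log d)^{1-\eta}\rceil$, we have $\chi(m/d)\log d\asymp(\log d)^\eta$. Part (iii) gives $N^*\to\infty$, and monotonicity covers smaller $m$. Theorem 1 is proved. ∎

### B.4 Alternatives with a Prescribed Tail

In each collapsed population above, the data matrix has a density. Indeed, its law is rotation invariant, and its Gram matrix has a Wishart summand with at least $m$ degrees of freedom.

Fix an exponent $\beta>0$, and draw an independent uniform variable $U_e\in[0,1]$ for each environment. Add independent Gaussian noise of variance $\delta U_e^{1/\beta}$ to every task score, and divide all scores by $\sqrt{1+\delta}$. The normalization $J_e\preceq I$ is preserved.

Previously singular environments now have $F_e=\delta U_e^{1/\beta}/(1+\delta)$. All others have $F_e\ge a/(1+\delta)$. Thus $\Pr(F_e^{-1}>t)$ is a positive constant times $t^{-\beta}$ for large $t$.

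Translations and dilations are continuous on $L^1$. As $\delta\downarrow0$, the data law therefore converges in total variation to the original one, while the certificate tends to $\varepsilon$. The lower bounds persist for these alternatives.

## Appendix C Other Score Laws and Certificate Recovery

### C.1 Fourth-Moment Conditions

*Proof of Theorem 2(a).* The class contains the Gaussian laws, so the lower bounds apply.

Condition (4) says that the covariance operator of $xx^\top$ is at most $\kappa$ times its Gaussian counterpart. The $j$th component in (A.3) is a sum of uncorrelated multilinear forms, one for each $j$-subset of the matrices $x_ix_i^\top-J$. Tensor powers preserve the order of positive semidefinite operators. The second moment of this component is therefore at most $\kappa^j$ times its Gaussian value.

Proposition 2 thus holds with $\kappa^jv_j$ in place of $v_j$. This changes (A.4) by only $O(\log d)$. In Appendix A.4, use $\gamma=m/(\kappa d)$. ∎

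### C.2 Bounded Scores

*Proof of Theorem 2(b).* Use the two eigenvalue distributions of Proposition B.1, with the Chebyshev measure $\sigma$ from Appendix B.3. The eigenvalues are independent, and their moments agree through degree $K=m_*-O(\log\log d)$.

Fix an orthonormal basis $o_1,\dots,o_d$ whose first coordinates are all nonzero. To generate a score, choose an index $j$ uniformly. With probability $\lambda_j$, output $\pm\sqrt d\,o_j$ with a random sign; otherwise output zero. Then $\|x\|^2\le d$ and $J=\sum_j\lambda_jo_jo_j^\top$. One population is regular and the other is collapsed.

Condition on the $m$ indices. The probability of any outcome is a product of polynomials in the $\lambda_j$. The degree in $\lambda_j$ is the number of occurrences of index $j$. The two conditional laws therefore agree unless some index occurs more than $K$ times.

For $m\le K$, the data laws are identical. In general, their total variation distance is at most

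$$
d\binom m{K+1}d^{-K-1}\le d\Big(\frac{em}{Kd}\Big)^{K+1}.
$$

Subadditivity over environments proves the lower bound.

For the upper bound, take $K$ and $f$ as in Appendix A.3, with $u=0$. Form $K$ disjoint blocks of size $\lfloor m/K\rfloor$, with sample second moments $\widehat J_1,\dots,\widehat J_K$. Since $\mathbb E[\|x\|^2xx^\top]\preceq dI$,

$$
\mathbb E(I-\widehat J_l)^2\preceq(1+2Kd/m)I.
$$

The statistic $\operatorname{tr}\prod_{l\le k}(I-\widehat J_l)$ is unbiased for $\operatorname{tr}(I-J)^k$. Its second moment is at most $d^2(1+2Kd/m)^k$. Combining these statistics with the coefficients of $f$ gives a detector with

$$
\log V\le K\log(Kd/m)+O(\log d).
$$

Equation (5) completes the proof. ∎

### C.3 The Value of the Certificate

*Proof of Theorem 3.* We first choose a fixed $u>0$ for which a level-$u$ detector has variance $o(N)$. For $m/d\le\gamma_0$, with $\gamma_0$ and $u$ small enough, this follows by comparing (A.4) with (B.6). For $\gamma_0\le m/d\le1-\eta$, it follows from (A.7) and Theorem 1(iii), because $\chi_u/\chi\to1$ uniformly as $u\downarrow0$. The same lower bounds show that $(d/m)^C=o(N)$ for every fixed $C$.

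Fix an accuracy $\zeta>0$. Choose a polynomial $g$ within $\zeta$ of $1/\lambda$ on $[u,1]$. Put

$$
Z_e=g(J_e)_{11},\qquad L'_e=\frac{(Z_e)_+}{1+\varepsilon(Z_e)_+},\qquad L_e=\frac1{F_e+\varepsilon}.
$$

Both $L_e$ and $L'_e$ lie in $[0,1/\varepsilon]$. When $J_e\succeq uI$, we have $1/F_e=(J_e^{-1})_{11}$, and hence $|L_e-L'_e|\le\zeta$. Therefore

$$
\big|\operatorname{CVaR}_\alpha(L)-\operatorname{CVaR}_\alpha(L')\big|
\le\zeta+\frac{\Pr(\lambda_{\min}(J_e)\le u)}{\varepsilon(1-\alpha)}.
\tag{C.1}
$$

Each fixed power of $Z_e$ has an unbiased estimator. Replace every occurrence of $J_e$ by the sample second moment of a separate block. There are a fixed number of blocks, and each satisfies $\mathbb E\widehat J^{\,2}\preceq C(d/m)I$. The estimator's second moment is thus at most $(Cd/m)^{C}=o(N)$. Averaging over environments estimates every fixed moment of $Z_e$ consistently, uniformly over populations.

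The variable $Z_e$ lies in a fixed bounded interval. For $0\le\tau\le1/\varepsilon$, the quantities $(L'_e-\tau)_+$ are uniformly bounded, 1-Lipschitz functions of $Z_e$. Bernstein polynomials approximate them within $\zeta$, with degrees and coefficients bounded uniformly in $\tau$. Substitute the estimated moments and minimize over $\tau$ in the definition of CVaR. This estimates $\operatorname{CVaR}_\alpha(L')$ within $O(\zeta)$, with probability tending to one.

If the average detector exceeds $\zeta$, output $\widehat I=\varepsilon$, which is always a valid lower bound. Otherwise, clip the CVaR estimate to $[1/(1+\varepsilon),1/\varepsilon]$ and output its reciprocal.

If $\Pr(\lambda_{\min}(J_e)\le u)>2\zeta$, the first branch occurs with probability tending to one. If not, (C.1) shows that the reciprocal is within $O(\zeta)$ of $I^{\rm FG}_\alpha$ with probability tending to one. For a regular population, the second branch occurs with probability tending to one. All these statements are uniform over populations. Letting $\zeta$ tend to zero slowly enough with $d$ proves the theorem. ∎
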